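# Continuous Reconstruction-free Objectives Need Twice the Bits to Guarantee Exact Dynamics Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with options needs an abstract state that predicts the ground outcome of each option. Such dynamics-preserving abstractions are often learned with objectives that see only encoded transitions. We determine how large the latent space must be for all global optima of such an objective to preserve the dynamics exactly on the data distribution.

Suppose the MDP has a dynamics-preserving abstraction with $n$ states, and encoders are stochastic maps to $K$ labels. If $K<n^2$, every continuous function of the latent transition distribution has a maximizer that fails, for some MDP and data distribution. If $K\ge n^2$, all maximizers of an explicit spectral objective succeed, for any finite number of options. For stationary data from uniformly random options, the lower bound is $\lfloor (n+1)^2/4\rfloor$ and also covers multi-step objectives. Without continuity, the threshold for finite MDPs with uniformly random options is exactly $2n-1$.

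## 1 Introduction

Agents with rich sensors plan more efficiently in an abstract model of their environment. When the actions are options (Sutton et al., 1999), Rodriguez-Sanchez and Konidaris (2024) propose that the abstract state be *dynamics-preserving*: it should predict the next ground state as well as the current ground state does. They show that a model built on such an abstraction reproduces ground trajectories, so it can be reused across goals.

Predicting ground states is expensive, and their learning algorithm avoids it. Following Temporal Predictive Coding (Nguyen et al., 2021), it maximizes the information between consecutive encoded states, together with a term that prevents collapse. They argue that this implicitly maximizes information about the next ground state. Related guarantees are known when the latent space is unrestricted (Rakelly et al., 2021; Nguyen et al., 2021). An abstraction is useful because it is small, however, and particular objectives are known to discard predictive variables (Chen, 2026).

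A counterexample to one objective leaves open whether a better objective exists. We therefore ask about all of them: if $n$ abstract states suffice to preserve the dynamics, how many labels does the best reconstruction-free objective need in order to guarantee it? For finite MDPs with uniformly random options, an arbitrary state distribution and $n\ge2$, the answer is as follows.

| Objective | Labels necessary and sufficient |
|---|---|
| Information about the next ground state | $n$ |
| Best function of the latent transition distribution | $2n-1$ |
| Best *continuous* function of that distribution | $n^2$ |
| Latent information maximization | no number suffices |

Our contributions are (1) a lower bound of $n^2$ labels for every continuous objective, with a quadratic bound that also holds for stationary data; (2) a continuous objective that attains $n^2$ on general state spaces; and (3) the exact threshold for finite MDPs with uniform options when continuity is dropped. All results concern global optima of population objectives over stochastic encoders with finitely many labels.

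## 2 Background and Notation

**Ground MDPs and Data** A ground MDP has a measurable state space $\mathcal S$, a set $\mathcal O$ of $m$ options, and a transition kernel $T(\cdot\mid s,o)$. Rewards and durations play no role here. In our examples rewards are zero, and options last one step and can start anywhere.

An *instance* is a ground MDP together with a distribution of $(S,O)$, and we draw $S'\sim T(\cdot\mid S,O)$. The instance is *finite* if $\mathcal S$ is finite. It has *uniform options* if $O$ is uniform and independent of $S$. It is *stationary* if, in addition, $S'$ has the same law as $S$.

An *$n$-instance* has a measurable map $\phi^*:\mathcal S\to[n]=\{1,\dots,n\}$ such that transitions and initiation sets depend on $s$ only through $\phi^*(s)$. We call $\phi^*(s)$ the *class* of $s$, and assume $n\ge2$ throughout.

**Encoders** An encoder is a channel (a Markov kernel) $\phi(z\mid s)$ from $\mathcal S$ to $[K]$. It is applied with independent randomness to $S$ and $S'$, giving labels $Z$ and $Z'$.

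If we append to the state a uniform noise coordinate that is redrawn at each step, the deterministic encoders of the enlarged state realize exactly the stochastic encoders of the original. Our lower bounds therefore also hold for deterministic encoders on continuous state spaces.

**Dynamics Preservation** Let $\tilde T(\cdot\mid z,o)$ be the law of $S'$ given $Z=z$ and $O=o$. The information lost by an encoder is

$$\Delta MI=MI(S';S,O)-MI(S';Z,O).$$

We call the encoder *dynamics-preserving* if $\Delta MI=0$, or equivalently if $T(\cdot\mid S,O)=\tilde T(\cdot\mid Z,O)$ almost surely. This is the transition condition in Definition 3.5 of Rodriguez-Sanchez and Konidaris (2024), imposed on the data. Their initiation condition is treated in Section 4.1.

In a finite instance with uniform options, dynamics preservation says that

$$\phi(z\mid s)\,\phi(z\mid\tilde s)=0\quad\text{for all }z \tag{1}$$

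whenever $s$ and $\tilde s$ have positive probability and different transition kernels.

**Information Maximization** For $K\ge n$, every maximizer of $MI(S';Z,O)$ is dynamics-preserving, because $\phi^*$ is an available encoder. The surrogate used in practice is $MI(Z';Z,O)+MI(S';Z')$. For deterministic encoders this is the case $\beta=1$ of

$$F_\beta=MI(Z';Z,O)+\beta H(Z'). \tag{2}$$

Adding the optimal latent log-likelihood $-H(Z'\mid Z,O)$ to $F_1$ gives $2F_0$.

## 3 The Limits of Reconstruction-free Objectives

### 3.1 Latent Objectives

**Definition 3.1 (Latent Objective).** A *latent objective* is a real function $F$ of the law of $(Z,O,Z')$. It may depend on $n$, $m$ and $K$. It is *sound* for a family of instances if, on each of them, its maximum over encoders is attained and every maximizer is dynamics-preserving.

We call $F$ *continuous* if it is continuous on the simplex of such laws. This is a natural requirement for a quantity that will be estimated from samples. Entropies and mutual informations are continuous. So is the expectation of any uniformly bounded score on a fixed-size batch of latent transitions, even after optimizing over predictors or critics.

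Our main result is that no objective of this kind is sound with fewer than $2\log_2 n$ bits. Proofs not given in the text are in Appendix A.

**Theorem 3.2 (Quadratic Lower Bound).** Let $m\ge1$ and $K<n^2$. For every continuous latent objective there is a finite $n$-instance with uniform options on which some maximizer is not dynamics-preserving.

"Some" cannot be replaced by "every", since the constant objective is continuous.

### 3.2 The Construction

A label serves as the prediction target for one transition and as the input for the next. We show that a sound objective must, on some instance, spend $n$ labels on the first role. We then make the second role require an independent factor of $n$.

**Definition 3.3 (Rigid Pair).** Let $f$ be a continuous function of distributions on $[K]\times[K]$. Let $(X,Y)$ be a pair of finite random variables, and let $\mathcal Y$ be the support of $Y$.

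- A *code* consists of two channels $X\to A$ and $Y\to B$ into $[K]$, applied independently.
- A code is *optimal* if it maximizes $f(\mathrm{law}(A,B))$.
- The pair is *rigid* if $Y$ is a function of $B$ under every optimal code.

**Lemma 3.4.** For every such $f$ and all integers $1\le\ell<k$, there is a pair $(X,Y)$ with $X\in[k]$ of one of two kinds.

(a) $Y=X$, all $k$ values have positive probability, and some optimal code gives $k-\ell+1$ values of $X$ the same conditional law of $A$.

(b) The pair is rigid, $|\mathcal Y|>\ell$, and the values of $X$ with positive probability induce more than $\ell$ distinct conditional laws of $Y$.

Given a pair with $X\in[n]$ and a number $\theta\in[0,1)$, define an $n$-instance $M_\theta$ as follows.

- **States.** There are *sources* $x\in[n]$, of class $x$, and *outcomes* $(y,j)\in\mathcal Y\times[n]$, of class $j$.
- **Transitions.** From class $x$, every option leads to $(y,j)$, where $y\sim\Pr(Y=\cdot\mid X=x)$ and $j$ is independent and uniform. If $\Pr(X=x)=0$, use any law on $\mathcal Y$.
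- **Data.** Options are uniform. With probability $1-\theta$, the state $S$ is a source distributed as $X$. Otherwise it is a uniformly random outcome.

For an objective $F$, let $f(Q)$ be its value when $(Z,Z')\sim Q$ and $O$ is independent and uniform. On $M_0$, an encoder induces the code

$$A\sim\phi(\cdot\mid X),\qquad B\sim\frac1n\sum_{j=1}^n\phi(\cdot\mid Y,j), \tag{3}$$

and its score is $f(\mathrm{law}(A,B))$. Every code arises in this way. The maximizers on $M_0$ are therefore exactly the encoders that induce optimal codes.

**Lemma 3.5.** Let $F$ be continuous and let $(X,Y)$ be rigid for $f$. Suppose the $n$ values of $X$ have positive probability and induce distinct laws of $Y$. If $K<n|\mathcal Y|$, then for all sufficiently small $\theta>0$, no maximizer on $M_\theta$ is dynamics-preserving.

The two lemmas give Theorem 3.2. They also show that information maximization is never sound, because it has rigid pairs that use every available label.

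**Corollary 3.6.** For all $K\ge2$, $m\ge1$ and $\beta\ge0$, there is a finite $2$-instance with uniform options on which no maximizer of $F_\beta$ is dynamics-preserving.

*Proof.* Let $Y$ be uniform on $[K]$, and let $X\in\{1,2\}$ satisfy $\Pr(X=1\mid Y=y)=y/(K+1)$. Every code scores at most $MI(X;B)+\beta\log K$, and the identity code scores $MI(X;Y)+\beta\log K$. An optimal code thus has $MI(X;Y\mid B)=0$, so $\Pr(X=1\mid B)=Y/(K+1)$. The pair is rigid, and Lemma 3.5 applies since $K<2K$. ∎

### 3.3 Stationary Data and the Size of the Error

The instances $M_\theta$ are not stationary. Restricting to stationary data and letting the objective see longer trajectories saves at most two bits.

**Theorem 3.7.** Let $n\ge3$, $m\ge1$, $L\ge1$ and $K<\lfloor(n+1)^2/4\rfloor$. Let $F$ be a continuous function of the law of $(Z_0,O_0,\dots,O_{L-1},Z_L)$ under uniformly random options. There is a finite stationary $n$-instance, in which every state has positive probability, on which some maximizer is not dynamics-preserving.

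The value loss bound of Rodriguez-Sanchez and Konidaris (2024, Theorem 4.1) assumes that the squared $L_1$ transition error is at most $\epsilon_T$ at every grounded state and option. When options need not be uniform, we can force this error close to its largest possible value.

**Theorem 3.8.** Let $m\ge2$ and $K\ge n$. For every continuous latent objective there are a finite $n$-instance and a maximizer $\phi$ with the following property. For every model $\hat T(\cdot\mid z,o)$, some pair $(s,o)$ of positive probability satisfies

$$\mathbb E_{z\sim\phi(\cdot\mid s)}\big\|T(\cdot\mid s,o)-\hat T(\cdot\mid z,o)\big\|_1\ \ge\ 2\Big(1-\frac{2K}{n^2}\Big).$$

In particular, for $n\le K\le n^2/4$, no continuous latent objective can guarantee any $\epsilon_T<1$. The offending pair may be rare in the data, so we claim no uniform lower bound on the average loss $\Delta MI$.

## 4 Learning the Abstraction with the Fewest Labels

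### 4.1 A Continuous Objective with $n^2$ Labels

Corollary 3.6 suggests limiting how many labels the prediction target can consume. A limited target must then be made to distinguish all the ground dynamics.

Let $K\ge n^2$, and fix a map $h:[K]\to[n]$ that takes each value at least $n$ times. The target is $W'=h(Z')$. Let $q=\Pr(W'=\cdot\mid Z,O)\in\mathbb R^n$ be its optimal prediction, and set

$$\Sigma_o=\mathbb E\big[\mathbf 1\{O=o\}\,qq^\top\big],\qquad F_{\rm root}=\sum_{o\in\mathcal O}\operatorname{tr}\big(\Sigma_o^{1/4}\big). \tag{4}$$

**Theorem 4.1.** For $K\ge n^2$ and any $m\ge1$, the latent objective $F_{\rm root}$ is continuous and sound for all $n$-instances.

With exponent $1$ in place of $1/4$, the objective would be one minus the squared error of self-prediction, which a constant target maximizes. The fourth root changes this. If the target misses a direction of the dynamics, a perturbation of size $t$ gains order $\sqrt t$ and loses only $O(t)$, however weak that direction is.

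The initiation condition needs no further labels. Let $I$ be the vector of initiation indicators, and add $MI(I;Z)$ to (4). The proof exhibits a maximizer of (4) whose label determines $\phi^*(S)$, and this encoder maximizes both terms. Hence every maximizer of the sum maximizes both, and its label determines $I$.

### 4.2 Dropping Continuity

Continuity is essential to the quadratic bound. Without it, the cost of avoiding ground prediction is less than one bit, although it is not zero.

**Theorem 4.2.** Let $m\ge1$. There is a latent objective that is sound for all finite $n$-instances with uniform options if and only if $K\ge2n-1$. The lower bound holds on a single stationary instance, even for objectives that depend on the law of the entire latent trajectory.

To define the objective, consider each pair $c=(o,z')$ of positive probability and its centered density ratio

$$g_c(Z)=\frac{\Pr((O,Z')=c\mid Z)}{\Pr((O,Z')=c)}-1\in L^2(Z).$$

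Let $d$ be the dimension of their span. Let $D$ be the largest Gram determinant of $d$ of them, with $D=1$ if $d=0$. We use

$$F_{\rm vol}=d+\frac{D}{1+D}. \tag{5}$$

This objective values a target label regardless of how rarely it occurs. That lets $n-1$ individual ground states serve as targets, and it also makes the objective discontinuous.

## 5 Related Works

**Sufficiency of Latent Prediction** Shu et al. (2020) bound the loss in next-observation prediction by the gap between ground and latent mutual information. Rakelly et al. (2021) and Nguyen et al. (2021) show that maximizing forward information is sufficient for control when the representation is unrestricted. These results give no bound on the latent size in terms of $n$.

**Failures of Particular Objectives** The closest negative result is by Chen (2026), who constructs processes on which every optimum of certain self-predictive losses discards a predictable attribute. Chen also observes that a suitable target, fixed before learning, separates states with distinct dynamics. Pendharkar (2026) studies related failures empirically, and Tegmark (2019) shows that one shared representation can capture less information than two. To our knowledge, earlier work does not determine the latent size needed by the best objective. Losses with a fixed external target or an adversarial discriminator on ground states (Modi et al., 2024) are not latent objectives, and our lower bounds do not apply to them.

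**Forward and Backward Abstractions** The distinction between what a state predicts and what it reveals about its predecessor appears in computational mechanics (Crutchfield et al., 2009) and in kinematic inseparability (Misra et al., 2020). Our lower bound uses this distinction, and shows that a continuous objective can be forced to pay for the product of the two.

**Spectral and Determinant Scores** Sums of powers of singular values are used to learn Markov models by Wu and Noé (2020). Objective (4) follows that idea, with a restricted target and a power below one. Objective (5) combines the multiplicativity behind determinant-based mutual information (Xu et al., 2019; Kong, 2020) with maximum-volume selection (Awerbuch and Kleinberg, 2004) and the idea of anchor states (Duan et al., 2019).

## 6 Conclusion

Latent information maximization does not guarantee a dynamics-preserving abstraction at any fixed number of labels, but another continuous objective does. Over arbitrary data distributions, such a guarantee needs exactly $n^2$ labels, twice the bits of the abstraction itself.

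For stationary data with uniform options, our upper and lower bounds differ by a factor of at most four, and we leave the exact constant open. We have not addressed sample complexity, the difficulty of optimization, or real-valued latent spaces.

## A Appendix

### A.1 Proofs for Section 3

We use the following standard fact. On a fixed finite state space, the encoders form a compact set. Suppose the score is jointly continuous in $(\theta,\phi)$, and $\phi_i$ is a maximizer at $\theta_i$, where $\theta_i\to0$. Then a subsequence of $(\phi_i)$ converges to a maximizer at $\theta=0$. To see this, pass to the limit in the inequality comparing $\phi_i$ with any fixed encoder. We call such a limit a *limit maximizer*.

**Proof of Lemma 3.4.** A *triple* is a Markov chain $A-X-B$ with $X\in[k]$ and $A,B\in[K]$, where the law of $X$ is free. Call it optimal if it maximizes $f(\mathrm{law}(A,B))$ over all triples. The optimal triples form a nonempty compact set. Every code for every pair with $X\in[k]$ yields a triple.

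*Case 1: some optimal triple has a middle variable with $\ell'\le\ell$ values of positive probability.* Split one of these values into $k-\ell'+1$ equally likely copies, giving each copy the same two channels. The law of $(A,B)$ is unchanged, and $X$ now has $k$ values of positive probability. The two channels form an optimal code for the pair $(X,X)$, which proves (a).

*Case 2: there is no such triple.* Among the optimal triples, choose $A_0-X-B_0$ to minimize $MI(X;B_0)$. Define $Y$ to be the posterior vector

$$Y=\Pr(X=\cdot\mid B_0).$$

Then $\Pr(X=\cdot\mid Y)=Y$, the sequence $A_0-X-Y-B_0$ is a Markov chain, and $MI(X;Y)=MI(X;B_0)$. In particular, $(A_0,B_0)$ comes from a code for $(X,Y)$. Every optimal code for this pair therefore yields an optimal triple $A-X-B$.

By the minimal choice, $MI(X;B)\ge MI(X;Y)$. Since $X-Y-B$ is a Markov chain, this forces $MI(X;Y\mid B)=0$. Hence, almost surely,

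$$Y=\Pr(X=\cdot\mid Y,B)=\Pr(X=\cdot\mid B),$$

and the pair is rigid.

Finally, let $\bar X=\Pr(Y=\cdot\mid X)$. Both $A_0-Y-B_0$ and $A_0-\bar X-B_0$ are Markov chains. If $Y$ or $\bar X$ took at most $\ell$ values, we would be in Case 1. This proves (b). ∎

**Proof of Lemma 3.5.** Suppose there are dynamics-preserving maximizers $\phi_i$ on $M_{\theta_i}$, with $\theta_i>0$ and $\theta_i\to0$. The latent law is polynomial in $(\theta,\phi)$, so there is a limit maximizer $\phi_0$.

For $\theta_i>0$, every outcome has positive probability, and different classes have different kernels. By (1),

$$\phi_i(z\mid y,j)\,\phi_i(z\mid\tilde y,\tilde j)=0\qquad\text{whenever }j\ne\tilde j.$$

This identity passes to $\phi_0$.

The code (3) induced by $\phi_0$ is optimal. By rigidity, outcomes with $y\ne\tilde y$ also share no label under $\phi_0$. The $n|\mathcal Y|$ outcomes thus use pairwise disjoint nonempty sets of labels. This gives $K\ge n|\mathcal Y|$, a contradiction. ∎

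**Proof of Theorem 3.2.** Apply Lemma 3.4 with $k=n$ and $\ell=n-1$.

In case (a), some maximizer on $M_0$ encodes two sources identically. They have positive probability and different kernels, so (1) fails.

In case (b), all $n$ values of $X$ have positive probability and induce distinct laws of $Y$, and $|\mathcal Y|\ge n$. Since $K<n^2\le n|\mathcal Y|$, Lemma 3.5 applies. ∎

**Proof of Theorem 3.7.** Let $k=\lceil n/2\rceil\ge2$ and $c=n-k\ge1$, so that $k(c+1)=\lfloor(n+1)^2/4\rfloor$.

Given a pair $(X,Y)$ in which $X$ has full support on $[k]$, take sources $x\in[k]$ and outcomes $(y,j)\in\mathcal Y\times[c]$. Fix $y_0\in\mathcal Y$. All options act as follows.

- Source $x$ moves to $(y,j)$, where $y\sim\Pr(Y=\cdot\mid X=x)$ and $j$ is independent and uniform.
- Outcome $(y,j)$ moves to $(y_0,j)$ with probability $\theta$. Otherwise it moves to a fresh source distributed as $X$.

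There are $k+c=n$ classes, one for each source and one for each $j$. For $\theta\in[0,1)$ the chain is irreducible. Its stationary law, which we use as the data, therefore has full support and is continuous in $\theta$.

At $\theta=0$, the label sequence is a concatenation of independent copies of $(A,B)$, started at a uniformly random phase. Here $(A,B)$ is the code (3), with the average taken over $j\in[c]$. The options are independent of the labels. The score is thus $f(\mathrm{law}(A,B))$ for a continuous function $f$ that does not depend on $(X,Y)$.

Apply Lemma 3.4 to this $f$ with $\ell=k-1$. In both cases $X$ has full support. In case (a), some maximizer at $\theta=0$ encodes two sources identically and violates (1).

In case (b), suppose all maximizers are dynamics-preserving for every $\theta\in(0,1)$. For these $\theta$ the $n$ classes have pairwise different kernels, so they use disjoint sets of labels. The same holds for a limit maximizer. By rigidity, that maximizer also gives disjoint sets of labels to outcomes with different $y$. Hence

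$$K\ge k+c|\mathcal Y|\ge k(c+1),$$

a contradiction. ∎

**Proof of Theorem 3.8.** Suppose that under option $o$, the next-state distributions of $s_1,\dots,s_r$ have disjoint supports $E_1,\dots,E_r$. For any model,

$$\|T(\cdot\mid s_i,o)-\hat T(\cdot\mid z,o)\|_1\ge2\big(1-\hat T(E_i\mid z,o)\big).$$

Since $\sum_i\hat T(E_i\mid z,o)\le1$, averaging over $i$ shows that some $s_i$ has expected error at least $2(1-\lambda)$, where

$$\lambda=\frac1r\sum_z\max_i\phi(z\mid s_i).$$

It suffices to find a maximizer and such states, with every $(s_i,o)$ of positive probability, for which $\lambda\le2K/n^2$.

Modify $M_\theta$ as follows. Option $1$ acts as before, and every other option takes class $j$ deterministically to source $j$. With probability $1-\theta$ the data pair is $(X,1)$. Otherwise it is a uniformly random outcome with option $2$. Define $f$ using $O=1$ in place of a uniform option, and apply Lemma 3.4 with $k=n$ and $\ell=\lfloor n/2\rfloor$.

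In case (a), some maximizer at $\theta=0$ encodes $r=n-\ell+1>n/2$ sources identically. Since $Y=X$, their next-state distributions under option $1$ have disjoint supports. Here $\lambda=1/r<2/n\le2K/n^2$.

In case (b), take maximizers along a positive sequence $\theta_i\to0$ that converge to a limit maximizer $\phi_0$. The pair is rigid and $|\mathcal Y|>n/2$. So for some $y$, the states $(y,1),\dots,(y,n)$ together use fewer than $2K/n$ labels under $\phi_0$. For these states $\lambda<2K/n^2$, and by continuity this remains true for the maximizer at a small $\theta_i>0$. Under option $2$, they have positive probability and distinct deterministic successors. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.**

*Continuity.* The contribution of label $z$ to the $(w,\tilde w)$ entry of $\Sigma_o$ is

$$\frac{\Pr(z,o,W'=w)\,\Pr(z,o,W'=\tilde w)}{\Pr(z,o)}.$$

This is at most $\Pr(z,o)$, so it extends continuously by zero. The map $\Sigma\mapsto\operatorname{tr}\Sigma^{1/4}$ is continuous on positive semidefinite matrices.

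*Step 1: reduction to the target.* Let $T_{x,o}$ be the next-state law of class $x$ under option $o$, and let $p_{x,o}=\Pr(\phi^*(S)=x,O=o)$. For a channel $\eta$ from $\mathcal S$ to $[n]$ and a signed measure $a$ on $\mathcal S$, write $a\eta\in\mathbb R^n$ for the image of $a$.

Let $N_o(\eta)$ be the $n\times n$ matrix whose row $x$ is $\sqrt{p_{x,o}}\,T_{x,o}\eta$. With $\sigma_i$ denoting singular values in decreasing order, define

$$G(\eta)=\sum_o\sum_{i=1}^n\sqrt{\sigma_i(N_o(\eta))}.$$

Given an encoder $\phi$, let $\eta$ be its composition with $h$. Put $q^*=\Pr(W'=\cdot\mid S,O)=T_{\phi^*(S),O}\,\eta$. Then $q=\mathbb E[q^*\mid Z,O]$, so

$$N_o(\eta)^\top N_o(\eta)-\Sigma_o=\mathbb E\big[\mathbf 1\{O=o\}(q^*-q)(q^*-q)^\top\big]\succeq0.$$

By monotonicity of eigenvalues, $F_{\rm root}(\phi)\le G(\eta)$. Equality requires all eigenvalues, and hence the traces, to agree. It therefore holds exactly when $q=q^*$ almost surely.

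Every $\eta$ attains equality with some encoder: draw $w\sim\eta(\cdot\mid s)$, and output the $\phi^*(s)$-th label in $h^{-1}(w)$.

Moreover, $G$ attains its maximum. Let $\nu$ be the law of $S'$. The channels form a weak-$*$ compact subset of $L^\infty(\nu)^n$. The entries of $N_o$ are weak-$*$ continuous, because $T_{x,o}\ll\nu$ whenever $p_{x,o}>0$.

It follows that $F_{\rm root}$ attains its maximum. For every maximizer, $\eta$ maximizes $G$ and $q=q^*$ almost surely.

*Step 2: an optimal target distinguishes all the dynamics.* Let $V_o$ be the linear span of $\{T_{x,o}:p_{x,o}>0\}$. We claim that if $\eta$ maximizes $G$, then $a\mapsto a\eta$ is injective on each $V_o$.

Suppose instead that $a\eta=0$ for some nonzero $a=\sum_xu_x\sqrt{p_{x,o}}\,T_{x,o}$, where $\|u\|_2=1$. Then $a(\mathcal S)=0$. Writing $N=N_o(\eta)$, we also have $u^\top N=0$. Since $N$ is square, there is a unit vector $v$ with $Nv=0$. This vector is not constant, because $N\mathbf 1=(\sqrt{p_{x,o}})_x\ne0$.

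Choose a measurable set $E$ with $a(E)\ne0$, and indices $w_1,w_2$ with $v_{w_1}\ne v_{w_2}$. Let $\eta_1$ send $E$ to $w_1$ and its complement to $w_2$. Then

$$\kappa:=u^\top N_o(\eta_1)\,v=a(E)(v_{w_1}-v_{w_2})\ne0.$$

Put $\eta_t=(1-t)\eta+t\eta_1$. Let $N=U\Lambda R^\top$ be a reduced singular value decomposition, with $\Lambda$ invertible of size $r$. The matrices $[U\ u]$ and $[R\ v]$ have orthonormal columns, and

$$[U\ u]^\top N_o(\eta_t)\,[R\ v]=\begin{pmatrix}\Lambda+O(t)&O(t)\\O(t)&\kappa t\end{pmatrix}.$$

This matrix has bounded norm and determinant $\kappa t\det\Lambda+O(t^2)$. Its smallest singular value is therefore at least $ct$, for some $c>0$ and all small $t>0$. Compression cannot increase singular values, so $\sigma_{r+1}(N_o(\eta_t))\ge ct$.

Thus one term of $G$ rises from zero to at least $\sqrt{ct}$. For every option, each positive singular value changes by $O(t)$, and so does its square root. The other zero singular values cannot decrease. Hence

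$$G(\eta_t)\ge G(\eta)+\sqrt{ct}-O(t)>G(\eta)$$

for small $t$, a contradiction.

*Step 3: conclusion.* For a maximizer, the signed measure $T(\cdot\mid S,O)-\tilde T(\cdot\mid Z,O)$ lies almost surely in $V_O$. Its image under $\eta$ is $q^*-q$, which is zero by Step 1. By Step 2, the measure itself is zero. ∎

**Proof of Theorem 4.2.**

*Sufficiency.* For each ground pair $e=(o,s')$ of positive probability, let

$$v_e(S)=\frac{\Pr((O,S')=e\mid S)}{\Pr((O,S')=e)}-1.$$

Options are uniform, so each $v_e$ is a mean-zero function of $\phi^*(S)$. Their span $V\subset L^2(S)$ has dimension $d^*\le n-1$. If $d^*=0$, every encoder is dynamics-preserving and $F_{\rm vol}$ is constant. Otherwise, let $D^*>0$ be the largest Gram determinant of $d^*$ of the $v_e$.

For any encoder and latent pair $c$, we have $g_c=\mathbb E[\bar v_c\mid Z]$, where

$$\bar v_c=\sum_e\Pr\big((O,S')=e\mid(O,Z')=c\big)\,v_e.$$

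Hence $d\le d^*$. Fix an orthonormal basis of $V$, and let $C$ be the matrix of the quadratic form $v\mapsto\|\mathbb E[v\mid Z]\|_2^2$. Then $0\preceq C\preceq\mathrm{Id}$.

If the columns of a matrix $P$ are the coordinates of $\bar v_{c_1},\dots,\bar v_{c_{d^*}}$, the Gram determinant of $g_{c_1},\dots,g_{c_{d^*}}$ is $(\det P)^2\det C$. The function $|\det P|$ is convex in each column, and each column is a convex combination of the $v_e$. Thus $(\det P)^2\le D^*$. Every encoder with $d=d^*$ therefore has $D\le D^*\det C$.

Now take ground pairs that attain $D^*$. Give each of their states a label of its own, and label all other states by class. This uses at most $n+d^*\le2n-1$ labels. The label determines the class, so this encoder attains $d=d^*$ and $D=D^*$.

Every maximizer of (5) must then have $\det C=1$, and so $C=\mathrm{Id}$. Each $v_e(S)$ is thus almost surely a function of $Z$. The same holds for $T(\cdot\mid S,o)$ for every $o$, so the encoder is dynamics-preserving.

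*Necessity.* Let $(J_t)$ be independent and uniform on $[n]$, and let

$$S_t=\big(J_t,\ \mathbf 1\{J_{t-1}=J_t\}\big),$$

whichever options are executed. This is a stationary $n$-instance with class $J_t$. All $2n$ states have positive probability. The $n$ kernels differ, since only class $j$ can reach $(j,1)$.

Let $\phi$ be dynamics-preserving with $K\le2n-2$. By (1), the classes use disjoint sets of labels. So two classes $i_1,i_2$ use just one label each, say $z_1$ and $z_2$. Let $\psi$ agree with $\phi$ elsewhere, and output $z_1$ or $z_2$ by a fair coin on these two classes. Then $\psi$ violates (1).

We show that $\phi$ and $\psi$ have the same latent process. Condition on the sequence $(J_t)$ with $i_1$ and $i_2$ identified.

- At times when $J_t\notin\{i_1,i_2\}$, the state $S_t$ is determined, and both encoders draw independent labels from the same law.
- At all other times, the labels are independent fair choices between $z_1$ and $z_2$ under both encoders.

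The options are independent of the labels, so every objective gives $\phi$ and $\psi$ the same score. Whenever a dynamics-preserving encoder is a maximizer, so is one that is not. No objective is sound. ∎
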